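# A Short Proof of Linear Convergence for Learning Graphs from Smooth Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Yao, and So showed that a proximal ADMM converges linearly on a family of static and time-varying graph learning models. Their main technical result is a local error bound for the set of Karush-Kuhn-Tucker (KKT) points. In this paper, we give a short, self-contained proof of the error bound and of the linear rate. We observe that the optimal multipliers are described by three families of linear inequalities, with no complementarity conditions and only a one-sided condition for the logarithmic barrier. Their violation can be bounded at every point, so no localization is needed. As a result, the error bound holds on the whole space, and the linear rate holds from the first iteration with a factor that does not depend on the initial point. We also show that the matrix printed in the original rate theorem lacks two off-diagonal blocks, without which the one-step contraction can fail.**

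***Index Terms*—Graph learning, proximal ADMM, Hoffman's inequality, global error bound, linear convergence**

## I. Introduction

Many data sets consist of signals on the nodes of a graph whose edges are unknown. A common way to recover the edges is to look for weights under which the signals are smooth, so that heavily connected nodes carry similar values [2], [3]. Wang, Yao, and So [1] put several models of this kind into one convex program and proposed a proximal alternating direction method of multipliers, called pADMM-GL, to solve it. They proved an error bound for the KKT set [1, Theorem 2] and deduced a local linear rate [1, Theorem 3]. Our purpose is to prove these results more simply.

### A. Models for Learning Graphs from Smooth Signals

Consider $m\ge2$ nodes observed over $T\ge1$ time slots, and let $p:=m(m-1)/2$. The vector $w\in\mathbb R^{Tp}$ lists the edge weights in all slots, and $d\in\mathbb R^{Tp}$ lists the corresponding squared distances between the data at the nodes. The models have the form

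$$
\min_{w\ge0}\ 2d^\top w+\beta\|w\|^2-\alpha\mathbf 1^\top\log(Bw)+\gamma\|B'w\|_1+\theta\|B'w\|^2, \tag{1}
$$

where $\alpha,\beta>0$ and $\gamma,\theta\ge0$. Here $B=I_T\otimes S$, and $S\in\{0,1\}^{m\times p}$ maps edge weights to node degrees. The matrix $B'$ takes differences between time slots, but we allow it to be arbitrary.

Omitting $B'$ gives the static model [3]. The case $\gamma=0$ gives the Tikhonov model [4], and the case $\theta=0$ gives the sparse and structured temporal models [5], [6]. Thus (1) covers every model treated in [1].

### B. Existing Convergence Analyses

Two features of (1) complicate the analysis. The optimal multiplier need not be unique, and the gradient of the barrier is not Lipschitz continuous.

The proof in [1] first builds an auxiliary piecewise polyhedral mapping by freezing the degrees at their optimal values. It applies the regularity theory of such mappings, which goes back to Robinson [7]. It then transfers the resulting bound to the KKT mapping, on a neighborhood where the barrier is smooth and strongly convex. A convergence theorem of Fazel, Pong, Sun, and Tseng [8] shows that the iterates enter this neighborhood. Finally, a theorem of Han, Sun, and Zhang [9] gives the rate.

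More general theories are also available. Hager and Gowda [10] and Izmailov, Kurennoy, and Solodov [11] obtain KKT error bounds for degenerate nonlinear programs. Yuan, Zeng, and Zhang [12] use variational analysis to prove linear convergence of ADMM on structured problems. More recently, Li and Li [13] relate KKT subregularity to primal and dual error bounds, and Ding, Lu, and Yang [14] give a simple passage from subregularity to linear rates for conic programs. These results are local, so one still has to find a suitable neighborhood and know that the iterates reach it.

### C. Our Contributions

We show that localization can be dropped altogether.

- We describe the multiplier set by inequalities that involve neither the support nor the sign pattern of the solution (Lemma 1). One application of Hoffman's inequality to this system, together with the strong convexity of $\beta\|w\|^2$, gives the error bound of [1, Theorem 2] on the whole space. No auxiliary mapping, polyhedral multifunction theory, or compactness argument is used.
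- We deduce a one-step contraction at every iteration $k\ge1$, with a factor independent of the initial point. Convergence of the iterates [1, Theorem 1] follows from the rate and needs no separate proof.
- We correct the statement of [1, Theorem 3]. That theorem is quoted from [9], but its matrix omits the off-diagonal blocks of the matrix in [9]. We prove the contraction with these blocks restored. For the matrix as printed, we prove a linear rate and give a counterexample to the one-step inequality.

To our knowledge, the one-sided treatment of the barrier and the resulting global bounds are new for (1). The other ingredients are known. Linear descriptions of solution sets appear in the work of Mangasarian [15] and Mangasarian and Shiau [16]. Combining Hoffman's inequality [17] with strong convexity is the method of Luo and Tseng [18]; see also [19]. The last step in the proof of Proposition 1 and the passage to the proximal residual have counterparts in [1, Appendix E]. Lemma 3 is a form of the descent inequality in [8], [9] for unit dual step. We prove everything we use from these works, including Hoffman's inequality, and assume only basic convex analysis.

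### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $[a;b]$ for vertical concatenation. Inequalities, quotients, squares, absolute values, and positive parts $(\cdot)_+$ of vectors are taken entrywise. For $A\succ0$, we set $\|a\|_A^2:=a^\top Aa$ and write $\operatorname{dist}_A$ for the distance in this norm. The indicator function of a set $\mathcal A$ is $\iota_{\mathcal A}$. For a closed proper convex function $f$, the point $\operatorname{prox}_f(a)$ is the unique $b$ with $a-b\in\partial f(b)$.

### E. Paper Organization

Section II recalls the split formulation and the algorithm. Section III states the two theorems and derives them from four short statements, whose proofs are in the Appendix. Section IV concludes.

## II. The Optimization Framework

### A. Problem Reformulation

With $C:=[B;B']$ and $v=[v_1;v_2]$, Problem (1) becomes

$$
\min_{w,v}\ f(w)+g(v)\quad\text{s.t.}\quad Cw-v=0, \tag{2}
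$$

where

$$
\begin{aligned}
f(w)&:=2d^\top w+\beta\|w\|^2+\iota_{\mathbb R^{Tp}_+}(w),\\
g(v)&:=-\alpha\mathbf 1^\top\log v_1+\gamma\|v_2\|_1+\theta\|v_2\|^2,
\end{aligned}
$$

and $g(v)=+\infty$ unless $v_1>0$. The subdifferentials are given by

$$
s\in\partial f(w)\iff w\ge0,\quad s\le 2d+2\beta w,\quad w^\top(2d+2\beta w-s)=0, \tag{3}
$$

$$
-s\in\partial g(v)\iff
\begin{cases}
v_1>0,\quad s_1=\alpha\mathbf 1/v_1,\quad |s_2+2\theta v_2|\le\gamma\mathbf 1,\\
\gamma\|v_2\|_1+v_2^\top(s_2+2\theta v_2)=0.
\end{cases} \tag{4}
$$

Let $\lambda=[\lambda_1;\lambda_2]$ be the multiplier and write $z=[w;v;\lambda]$. The KKT mapping and its proximal version are

$$
\Pi(z):=\begin{bmatrix}\partial f(w)-C^\top\lambda\\ \partial g(v)+\lambda\\ Cw-v\end{bmatrix},\qquad
\Pi^{\rm p}(z):=\begin{bmatrix}w-\operatorname{prox}_f(w+C^\top\lambda)\\ v-\operatorname{prox}_g(v-\lambda)\\ Cw-v\end{bmatrix}.
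$$

The set of KKT points is $\mathbb O^*:=\{z\mid0\in\Pi(z)\}$.

This set is nonempty. Indeed, $f+g\circ C$ is closed, proper, and strongly convex, so it has a minimizer $w^*$. Since $\mathbf 1$ and $C\mathbf 1$ are interior to the domains of $f$ and $g$, the sum and chain rules [20, Theorems 23.8 and 23.9] give $0\in\partial f(w^*)+C^\top\partial g(Cw^*)$. We fix a KKT point $z^*=[w^*;v^*;\lambda^*]$ and note that $v_1^*>0$.

### B. The Algorithm

Let $\rho>0$, and assume throughout that the step sizes satisfy

$$
0<\tau_1<\frac1{\rho\|C\|^2},\qquad 0<\tau_2<\frac1\rho. \tag{5}
$$

Then $G:=I/\tau_1-\rho C^\top C\succ0$ and $h:=1/\tau_2-\rho>0$. Define

$$
\mathcal L_\rho(w,v;\lambda):=f(w)+g(v)-\lambda^\top(Cw-v)+\frac\rho2\|Cw-v\|^2 .
$$

Starting from any $z^0$, pADMM-GL [1, (18)] computes

$$
\begin{aligned}
w^{k+1}&=\arg\min_w\ \mathcal L_\rho(w,v^k;\lambda^k)+\tfrac12\|w-w^k\|_G^2,\\
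v^{k+1}&=\arg\min_v\ \mathcal L_\rho(w^{k+1},v;\lambda^k)+\tfrac h2\|v-v^k\|^2,\\
\lambda^{k+1}&=\lambda^k-\rho(Cw^{k+1}-v^{k+1}).
\end{aligned} \tag{6}
$$

Put $\Delta^k=[\Delta_w^k;\Delta_v^k;\Delta_\lambda^k]:=z^{k+1}-z^k$. Substituting the third update into the optimality conditions of the first two gives, for $k\ge0$,

$$
-N\Delta^k\in\Pi(z^{k+1}),\qquad
N:=\begin{bmatrix}G&\rho C^\top&0\\0&hI&0\\0&0&I/\rho\end{bmatrix}. \tag{7}
$$

## III. Convergence Analysis of pADMM-GL

### A. Global Error Bound

Our first result is [1, Theorem 2] with the neighborhood of $\mathbb O^*$ replaced by the whole space.

**Theorem 1.** *There exists $\zeta>0$ such that*

$$
\operatorname{dist}(z,\mathbb O^*)\le\zeta\,\|\Pi^{\rm p}(z)\|\quad\text{for all }z .
$$

We begin with monotonicity. Let $r=[a;b;\phi]\in\Pi(z)$ and $\bar z=[\bar w;\bar v;\bar\lambda]\in\mathbb O^*$. Since $f$ is $2\beta$-strongly convex and $g$ is convex,

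$$
\big(a+C^\top(\lambda-\bar\lambda)\big)^\top(w-\bar w)\ge2\beta\|w-\bar w\|^2,\qquad
\big(b-(\lambda-\bar\lambda)\big)^\top(v-\bar v)\ge0 .
$$

Adding these and using $C(w-\bar w)-(v-\bar v)=\phi$ yields

$$
r^\top(z-\bar z)\ge2\beta\|w-\bar w\|^2. \tag{8}
$$

Taking $r=0$ shows that every KKT point has primal part $[w^*;v^*]$. The next lemma describes the multipliers and is the key to the proof.

**Lemma 1.** *We have $\mathbb O^*=\{w^*\}\times\{v^*\}\times\Lambda$, where $\Lambda$ is the set of all $\lambda$ satisfying*

$$
C^\top\lambda\le2d+2\beta w^*,\qquad
\lambda_1\ge\alpha\mathbf 1/v_1^*,\qquad
|\lambda_2+2\theta v_2^*|\le\gamma\mathbf 1. \tag{9}
$$

The proof is in Appendix A. Compared with (3) and (4), the system (9) omits the complementarity conditions and the inequality $\lambda_1\le\alpha\mathbf 1/v_1^*$. These are the conditions that would force a local argument. The former depend on the sign pattern of the solution, and the latter is badly violated by $\lambda_1=\alpha\mathbf 1/v_1$ when a degree is near zero. For the remaining barrier inequality, it suffices that $1/t$ lies above its tangent lines:

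$$
\frac1{t^*}-\frac1t\le\frac{t-t^*}{(t^*)^2}\qquad\text{for all }t,t^*>0. \tag{10}
$$

To turn the violation of (9) into a distance, we use Hoffman's inequality [17]. Its standard proof is recalled in Appendix B.

**Lemma 2.** *For every nonzero matrix $A$ there exists $\eta>0$ such that, whenever $\mathcal Q=\{y\mid Ay\le b\}$ is nonempty, we have $\operatorname{dist}(y,\mathcal Q)\le\eta\|(Ay-b)_+\|$ for all $y$.*

Lemmas 1 and 2 bound the dual error in terms of the residual and the primal error, while (8) bounds the primal error. Together they give the following, as shown in Appendix C.

**Proposition 1.** *There exists $\kappa>0$ such that $\operatorname{dist}(z,\mathbb O^*)\le\kappa\|r\|$ for all $z$ and all $r\in\Pi(z)$.*

*Proof of Theorem 1.* Write $\Pi^{\rm p}(z)=[a;b;\phi]$ and put $\tilde z:=[w-a;v-b;\lambda]$. By the definition of the proximal mapping,

$$
[a;\,b;\,\phi-Ca+b]\in\Pi(\tilde z).
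$$

This vector has norm at most $(2+\|C\|)\|\Pi^{\rm p}(z)\|$, and $\|z-\tilde z\|\le\|\Pi^{\rm p}(z)\|$. Applying Proposition 1 at $\tilde z$ proves the theorem with $\zeta=1+\kappa(2+\|C\|)$. ∎

### B. Global Linear Convergence

Fix $\sigma\in[0,1)$. With $E:=[\,C,\ -I,\ 0\,]$, define

$$
P:=\operatorname{Diag}(G,\ I/\tau_2,\ I/\rho),\qquad M_\sigma:=P+\sigma\rho E^\top E,
$$

$$
V_k:=\operatorname{dist}^2_{M_\sigma}(z^k,\mathbb O^*)+h\|v^k-v^{k-1}\|^2\qquad(k\ge1).
$$

The matrix $M_{1/4}$ is that of Han, Sun, and Zhang for unit dual step, with their optional curvature terms set to zero; see (3.11) in the arXiv version of [9].

**Theorem 2.** *There exists $\mu\in(0,1)$, independent of $z^0$, such that*

$$
V_{k+1}\le\mu V_k\quad\text{for all }k\ge1 .
$$

*Moreover, $z^k$ converges to some $z^\infty\in\mathbb O^*$, and $\|z^k-z^\infty\|=\mathcal O(\mu^{k/2})$.*

Besides Proposition 1, we need only the usual descent inequality, which is proved in Appendix D.

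**Lemma 3.** *For all $k\ge1$, we have $V_{k+1}+(1-\sigma)\|\Delta^k\|_P^2\le V_k$.*

*Proof of Theorem 2.* By (7) and Proposition 1, $\operatorname{dist}(z^{k+1},\mathbb O^*)\le\kappa\|N\|\|\Delta^k\|$. Since also $h\|\Delta_v^k\|^2\le\|\Delta^k\|_P^2$, we obtain

$$
V_{k+1}\le c_0\|\Delta^k\|_P^2,\qquad c_0:=1+\kappa^2\|M_\sigma\|\|N\|^2\|P^{-1}\| .
$$

Lemma 3 now gives the contraction with $\mu=c_0/(c_0+1-\sigma)$. It also gives $(1-\sigma)\|\Delta^k\|_P^2\le\mu^{k-1}V_1$. The steps therefore decay geometrically, and $z^k$ converges at the stated rate. The limit lies in the closed set $\mathbb O^*$ because $V_k\to0$. ∎

### C. The Choice of Metric

The statement of [1, Theorem 3] uses the matrix

$$
\widehat M:=\operatorname{Diag}\Big(\tfrac1{\tau_1}I-\tfrac{3\rho}4C^\top C,\ \big(\tfrac1{\tau_2}+\tfrac\rho4\big)I,\ \tfrac1\rho I\Big).
$$

This is $M_{1/4}$ without its off-diagonal blocks $-\frac\rho4C^\top$ and $-\frac\rho4C$. The derivation in [1] is an appeal to [9], so it yields the inequality for $M_{1/4}$ and large $k$. Theorem 2 contains that inequality.

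Let $\widehat V_k$ denote $V_k$ with $\widehat M$ in place of $M_\sigma$. We have $P\preceq\widehat M\preceq\chi P$ for $\chi:=\|\widehat M\|\|P^{-1}\|$. Hence Theorem 2 with $\sigma=0$ gives

$$
\widehat V_{k+j}\le\chi\mu^j\,\widehat V_k\qquad(k\ge1,\ j\ge0),
$$

so the linear rate holds in the printed metric too. The one-step inequality, however, can fail, as we show in Appendix E.

**Proposition 2.** *There exist an instance of the static model, step sizes satisfying (5), and an initial point such that $\widehat V_{k+1}>\widehat V_k$ for infinitely many $k$.*

This proposition only explains why the correction is needed. It plays no role in the proofs of Theorems 1 and 2.

## IV. Conclusion

We have reproved the error bound and the linear convergence of pADMM-GL by elementary means. After redundant conditions are removed from the description of the multipliers, the barrier is handled by a tangent-line inequality and the nonsmooth terms by bounds on their subgradients. These estimates hold everywhere, which shortens the proof and makes its conclusions global. It would be useful to estimate the Hoffman constant of (9) for particular temporal graphs, as this would quantify how the rate depends on $m$ and $T$.

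## Appendix

### A. Proof of Lemma 1

By (3) and (4), the multiplier of any KKT point satisfies (9). Conversely, consider the sum

$$
(w^*)^\top\big(2d+2\beta w^*-C^\top\lambda\big)
+(v_1^*)^\top\big(\lambda_1-\alpha\mathbf 1/v_1^*\big)
+\Big(\gamma\|v_2^*\|_1+(v_2^*)^\top(\lambda_2+2\theta v_2^*)\Big).
$$

It does not depend on $\lambda$, because $Cw^*=v^*$. It vanishes at $\lambda^*$ by (3) and (4), and hence vanishes for every $\lambda$.

If $\lambda$ satisfies (9), then all three terms are non-negative, so each is zero. The first and third terms give the complementarity conditions in (3) and (4). The second gives $\lambda_1=\alpha\mathbf 1/v_1^*$, since $v_1^*>0$. Thus $[w^*;v^*;\lambda]\in\mathbb O^*$. ∎

### B. Proof of Lemma 2

There are finitely many submatrices $A_J$ formed by linearly independent rows of $A$. Choose $\eta$ so that $\|u\|\le\eta\|A_J^\top u\|$ for all of them and all $u$.

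Let $y\notin\mathcal Q$, and let $\bar y$ be its projection onto $\mathcal Q$. Then $y-\bar y$ is a non-negative combination of the rows active at $\bar y$. By Carathéodory's theorem for cones, the rows can be taken linearly independent. So $y-\bar y=A_J^\top u$ with $u\ge0$ and $A_J\bar y=b_J$, and

$$
\|y-\bar y\|^2=u^\top(A_Jy-b_J)\le\eta\,\|y-\bar y\|\,\|(Ay-b)_+\| .
$$

Dividing by $\|y-\bar y\|$ completes the proof. ∎

### C. Proof of Proposition 1

Let $r=[a;b;\phi]\in\Pi(z)$, so that $C^\top\lambda+a\in\partial f(w)$ and $-(\lambda-b)\in\partial g(v)$. By (3), (4), and (10),

$$
\begin{aligned}
C^\top\lambda-2d-2\beta w^*&\le2\beta(w-w^*)-a,\\
\alpha\mathbf 1/v_1^*-\lambda_1&\le\alpha(v_1-v_1^*)/(v_1^*)^2-b_1,\\
\pm(\lambda_2+2\theta v_2^*)-\gamma\mathbf 1&\le\pm\big(b_2-2\theta(v_2-v_2^*)\big).
\end{aligned}
$$

The left-hand sides are the violations of the linear system (9). Their positive parts thus have total norm at most $\|r\|+L\xi$, where

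$$
\xi:=\|[w-w^*;v-v^*]\|,\qquad L:=\max\Big\{2\beta,\ 2\theta,\ \frac{\alpha}{\min_i(v_1^*)_i^2}\Big\}.
$$

Moreover, $v-v^*=C(w-w^*)-\phi$ gives $\xi\le(1+\|C\|)\|w-w^*\|+\|r\|$.

Let $\delta:=\operatorname{dist}(z,\mathbb O^*)$, and let $\eta$ be the constant of Lemma 2 for (9). By Lemmas 1 and 2,

$$
\delta\le\xi+\operatorname{dist}(\lambda,\Lambda)\le\xi+\eta(\|r\|+L\xi)\le c\,\big(\|r\|+\|w-w^*\|\big),
$$

where $c:=\eta+(1+\eta L)(1+\|C\|)$. Taking $\bar z$ in (8) to be the KKT point nearest to $z$ gives $2\beta\|w-w^*\|^2\le\|r\|\delta$. Therefore,

$$
\delta\le c\|r\|+c\sqrt{\frac{\|r\|\delta}{2\beta}}\le c\|r\|+\frac\delta2+\frac{c^2}{4\beta}\|r\| .
$$

The claim follows with $\kappa=2c+c^2/(2\beta)$. ∎

### D. Proof of Lemma 3

Fix $\bar z\in\mathbb O^*$ and put $e=[e_w;e_v;e_\lambda]:=z^{k+1}-\bar z$. Then $Ee=Ce_w-e_v=-\Delta_\lambda^k/\rho$. Together with (7) and (8), this gives

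$$
0\ge e^\top N\Delta^k=e^\top P\Delta^k-(\Delta_\lambda^k)^\top\Delta_v^k .
$$

By (7), $-\lambda^{j+1}-h\Delta_v^j\in\partial g(v^{j+1})$ for $j=k-1$ and $j=k$. Monotonicity of $\partial g$ then yields

$$
2(\Delta_\lambda^k)^\top\Delta_v^k\le2h(\Delta_v^{k-1}-\Delta_v^k)^\top\Delta_v^k\le h\|\Delta_v^{k-1}\|^2-h\|\Delta_v^k\|^2 .
$$

Inserting both inequalities into $\|z^k-\bar z\|_P^2=\|e\|_P^2-2e^\top P\Delta^k+\|\Delta^k\|_P^2$, we obtain

$$
\|e\|_P^2+h\|\Delta_v^k\|^2+\|\Delta^k\|_P^2\le\|z^k-\bar z\|_P^2+h\|\Delta_v^{k-1}\|^2 .
$$

On the left, use $\|e\|_P^2=\|e\|_{M_\sigma}^2-\sigma\|\Delta_\lambda^k\|^2/\rho\ge\|e\|_{M_\sigma}^2-\sigma\|\Delta^k\|_P^2$. On the right, use $P\preceq M_\sigma$. Minimizing over $\bar z\in\mathbb O^*$ proves the lemma. ∎

### E. Proof of Proposition 2

We construct an orbit that spirals slowly toward the solution along nearly circular paths, while the level sets of $\widehat V_k$ are close to non-circular ellipses.

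*1) The instance:* Let $T=1$ and $C=S$, with nodes $0,1,\dots,n$ and $n$ large. For $1\le i\ne j\le n$, set

$$
d_{0i}=\frac n2,\quad d_{ij}=n+1,\quad\alpha=n,\quad\beta=\frac12,\quad\rho=1,\quad\tau_1=\frac1{4n},\quad\tau_2=\frac n{n+1}.
$$

The entries of $d$ are squared distances: give node $0$ the zero vector, and give the other nodes vectors with Gram matrix $\frac12\big((n+1)I-\mathbf 1\mathbf 1^\top\big)\succ0$. Since $SS^\top=(n-1)I+\mathbf 1\mathbf 1^\top$, we have $\|S\|^2=2n$. Hence (5) holds, and $h=1/n$.

By (3) and (4), the unique KKT point is the star $w^*_{0i}=1$, $w^*_{ij}=0$, with $v^*=[n;\mathbf 1]$ and $\lambda^*=[1;n\mathbf 1]$. Consider points of the form

$$
\begin{gathered}
w_{0i}=1+\frac x{2n},\qquad w_{ij}=0,\qquad v_0=n+t,\qquad v_i=1+\frac q{\sqrt n},\\
\lambda_0=1+l,\qquad\lambda_i=n+\frac y{\sqrt n},
\end{gathered}
$$

where subscripts now refer to nodes. Put $u:=t-x/2$, $R:=\sqrt{x^2+y^2}$, and $\omega:=1/(2\sqrt n)$. Call such a point *admissible* if

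$$
R>0,\qquad |l|\le2R/n,\qquad|q|\le2R/n,\qquad|u|\le4R/n .
$$

*2) One iteration:* Take an admissible point with $R\le1$, and mark the next iterate by a superscript $+$. All $\mathcal O$ and $o$ terms below refer to $n\to\infty$ and are uniform over such points. The first update in (6) reads

$$
w^+=\frac{\big(w-\tau_1S^\top(Sw-v-\lambda)-2\tau_1d\big)_+}{1+\tau_1}.
$$

On an edge $ij$, the argument of the positive part is $-2\tau_1(1+o(1))<0$, so $w_{ij}^+=0$. By symmetry, the next iterate again has the above form. On an edge $0i$, we get

$$
\Big(1+\frac1{4n}\Big)x^+=x+\frac12\Big(u+l-\frac x{2n}+\frac{q+y}{\sqrt n}\Big),
$$

so $x^+=x+\omega y+\mathcal O(R/n)$. The multiplier update gives

$$
l^+=l+u^+,\qquad y^+=y-\omega x^++q^+ .
$$

The second row of (7) is $\lambda^++(v^+-v)/n=n\mathbf 1/v^+$. It gives $l^+=-t^+/v_0^+-(t^+-t)/n$ and, after eliminating $l^+$ and $y^+$,

$$
\Big(1+\frac1n+\frac1{v_0^+}\Big)t^+=\frac{x^+}2-l+\frac tn,\qquad
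\Big(1+\frac1n+\frac n{v_i^+}\Big)q^+=\omega x^+-y+\frac qn .
$$

Since $v^+>0$, these imply $|t^+|\le(\frac12+o(1))R$ and $|q^+|\le(1+o(1))R$. Hence $v_0^+=n+\mathcal O(1)$ and $v_i^+=1+o(1)$. Substituting back and using $|t|\le(\frac12+o(1))R$, we find

$$
|q^+|\le\big(1+o(1)\big)\frac Rn,\qquad
|l^+|\le\Big(\frac32+o(1)\Big)\frac Rn,\qquad
|u^+|=|l^+-l|\le\Big(\frac72+o(1)\Big)\frac Rn .
$$

It follows that $y^+=y-\omega x+\mathcal O(R/n)$. In complex notation,

$$
x^++\mathrm iy^+=\big(1-\mathrm i\omega+\mathcal O(1/n)\big)(x+\mathrm iy). \tag{11}
$$

In particular, $R^+=(1+\mathcal O(1/n))R$, so the next iterate is admissible when $n$ is large.

*3) The orbit:* Fix a sufficiently large $n$, and start from $x=\varepsilon>0$ and $y=u=q=l=0$. By Step 2, $V_1\to0$ as $\varepsilon\to0$, and by Lemma 3, $V_k\le V_1$. For small $\varepsilon$, induction therefore shows that every iterate is admissible with $R\le1$.

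For $k\ge1$, let $x,y,R$ belong to the $k$-th iterate. The term $h\|v^k-v^{k-1}\|^2$ is $\mathcal O(R^2/n)$, so

$$
\widehat V_k=\Big(1-\frac3{16}+\frac5{16}\Big)x^2+y^2+\mathcal O(R^2/n)=\frac98x^2+y^2+\mathcal O(R^2/n).
$$

Combining this with (11) gives

$$
\widehat V_{k+1}-\widehat V_k=\frac\omega4\,xy+\mathcal O(R^2/n).
$$

By (11), the argument of $x+\mathrm iy$ decreases at each step by an amount between $\omega/2$ and $2\omega$. It thus lies in $[\pi/12,5\pi/12]$ modulo $2\pi$ for infinitely many $k$. For those $k$ we have $xy\ge R^2/4$, and hence

$$
\widehat V_{k+1}-\widehat V_k\ge\Big(\frac1{32\sqrt n}-\mathcal O(1/n)\Big)R^2>0 .
$$

This proves the proposition. ∎
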